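# A sharp coderivative estimate for stability relative to a closed coupled constraint over a convex parameter set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thinh, Qin and Yao characterized the Aubin property relative to a product $\mathscr C\times\mathscr D$ of convex sets by a coderivative relative to that product. Working in Euclidean spaces and keeping $\mathscr C$ convex, we replace the product by an arbitrary closed set $\mathscr X\subset\mathscr C\times\mathbb R^m$. We use the projection form of their coderivative, which agrees with the original one for convex $\mathscr X$. Let $\kappa$ be its norm. Let $L$ and $\ell$ be the Aubin moduli relative to $\mathscr C$ of the constrained closed-graph multifunction and of the multifunction with graph $\mathscr X$. We prove the sharp estimate
$$\frac{\kappa^2}{1+\kappa^2}\le\frac{L^2}{1+L^2}\le\frac{\kappa^2}{1+\kappa^2}+\frac{\ell^2}{1+\ell^2}.$$
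Hence $L=\kappa$ for all such multifunctions exactly when $\ell=0$, which covers $\mathscr C\times\mathscr D$ with any closed $\mathscr D$. In general, $\kappa<1/\ell$ implies stability. For $\ell>0$, this threshold is exact for every set $\mathscr X$ that is super-regular at the reference point. For sets that are super-regular near that point, we identify $\kappa$ as the exact modulus of a tracking property. Consequences for metric regularity and for lower semicontinuous functions are also given.

**Mathematics Subject Classification.** 49J53, 49J52, 90C31.

*Keywords and phrases:* Aubin property relative to a set, coderivative relative to a set, coupled constraint, metric regularity relative to a set, restricted normal cone.

## 1. Introduction

Coderivatives turn the Lipschitzian stability of a multifunction into a condition at one point. By the Mordukhovich criterion [7, Theorem 5.7], a closed-graph multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has the Aubin property around $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$ if and only if $D^*F(\bar z)(0)=\{0\}$, and its exact modulus is $\|D^*F(\bar z)\|$. This property fails at boundary points of the domain, which motivates the study of stability relative to a set.

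For a closed convex parameter set $\mathscr C$, a complete criterion was obtained in [6] through the projectional coderivative; see also [14]. Criteria in infinite dimensions, based on contingent coderivatives, appear in [8, 9], and a class of nonconvex parameter sets is treated in [12]. Another criterion for convex $\mathscr C$ was given in [10]. Building on it, Thinh, Qin and Yao [13] defined a coderivative $D^*_{\mathscr X}F$ relative to a set $\mathscr X\subset\mathbb R^n\times\mathbb R^m$. Their main result [13, Theorem 4.4] concerns $\mathscr X=\mathscr C\times\mathscr D$ with both factors convex. It states that $x\mapsto F(x)\cap\mathscr D$ has the Aubin property relative to $\mathscr C$ if and only if
$$D^*_{\mathscr C\times\mathscr D}F(\bar z)(0)=\{0\},$$
with exact modulus $\|D^*_{\mathscr C\times\mathscr D}F(\bar z)\|$.

A constraint such as $g(x,y)\le0$ couples the two variables and falls outside this theorem. One can absorb it into $F$ and apply [10], but the resulting coderivative then also records the normals created by the constraint. The smaller object $D^*_{\mathscr X}F$ records only normals seen from points of $\mathscr X$. We know of no result describing what it says about stability when $\mathscr X$ is not a product. Regularity relative to subsets of the product space was studied in [4], but with a different definition.

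In this paper, $\mathscr C$ remains convex and $\mathscr X\subset\mathscr C\times\mathbb R^m$ is any closed set. For nonconvex $\mathscr X$, the cone in [13] can be too small (Example 4.11). We therefore take as our definition its projection representation, proved in [13] for convex sets. Our main result, Theorem 4.3, is the estimate in the abstract. It contains [13, Theorem 4.4], removes the convexity of $\mathscr D$, and determines all closed sets $\mathscr X$ for which the formula for the exact modulus persists. Its proof rests on a decomposition of normals to nested closed sets that needs no qualification condition. For an affine intermediate set, such a decomposition is due to Bauschke, Luke, Phan and Wang [1, Theorem 4.5]. Under super-regularity assumptions, which every convex $\mathscr X$ satisfies, we prove two further results. The sufficient condition $\kappa<1/\ell$ is optimal for each individual set with $\ell>0$, and the condition $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$ is equivalent to a tracking property.

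Section 2 collects notation and proves the decomposition of normals. Section 3 introduces the stability properties. Section 4 contains the main theorems, a version for metric regularity, and examples. Section 5 treats single-valued mappings, and Section 6 concludes.

## 2. Preliminaries and auxiliary results

All spaces, including products, carry the Euclidean norm. We write $\mathbb B(z,r)$ for a closed ball, $\mathbb B$ for the closed unit ball, and $\operatorname{cone}A:=\mathbb R_+A$. The symbol $\operatorname{Lim\,sup}$ denotes the Painlevé–Kuratowski outer limit.

For a closed set $\Omega$, we denote by $d(p,\Omega)$ the distance from $p$ to $\Omega$ and by $\Pi(p,\Omega)$ the set of nearest points. The proximal and limiting normal cones are $N^p(z,\Omega)$ and $N(z,\Omega)$. The following facts are standard [2, 11]. If $z\in\Pi(p,\Omega)$, then
$$2\langle p-z,z'-z\rangle\le\|z'-z\|^2\quad\text{for all }z'\in\Omega,\tag{2.1}$$
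and $\Pi((p+z)/2,\Omega)=\{z\}$. A vector $\xi$ belongs to $N^p(z,\Omega)$ if and only if $\langle\xi,z'-z\rangle\le K\|z'-z\|^2$ for some $K$ and all $z'\in\Omega$ near $z$. In that case, $\Pi(z+t\xi,\Omega)=\{z\}$ for small $t>0$.

**Definition 2.1.** Let $\Omega$ be closed and $\bar z\in\Omega\subset\mathscr X$. The *normal cone to $\Omega$ at $\bar z$ relative to $\mathscr X$* is
$$M_{\mathscr X}(\bar z,\Omega):=\operatorname*{Lim\,sup}_{w\to\bar z,\ w\in\mathscr X}\operatorname{cone}\,[w-\Pi(w,\Omega)].$$

**Remark 2.2.** This is a localized form of the restricted normal cone of [1, Definition 3.1]. The cone $N_{\mathscr X}(\bar z,\Omega)$ of [13] is the outer limit, as $z\to\bar z$ in $\Omega$, of the vectors $\xi\in N^p(z,\Omega)$ such that $z+t\xi\in\mathscr X$ for all small $t>0$. By [13, Proposition 2.5 (v)], $N_{\mathscr X}(\bar z,\Omega)\subset M_{\mathscr X}(\bar z,\Omega)$, with equality for convex $\mathscr X$.

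**Proposition 2.3.** *Let $\Omega$ be closed and $z\in\Omega\subset\mathscr X$.*

(i) *$M_{\mathscr X}(z,\Omega)$ is a closed subcone of $N(z,\Omega)$ that increases with $\mathscr X$. It equals $\{0\}$ if $\mathscr X=\Omega$, and $N(z,\Omega)$ if $\mathscr X$ is the whole space.*

(ii) *The multifunction $M_{\mathscr X}(\cdot,\Omega)$ has closed graph.*

(iii) *If $\mathscr X$ is convex, $\xi\in N^p(z,\Omega)$, and $z+t\xi\in\mathscr X$ for some $t>0$, then $\xi\in M_{\mathscr X}(z,\Omega)$.*

*Proof.* Assertion (i) follows from the definition, and (ii) from a diagonal argument. In (iii), we have $z+t\xi\in\mathscr X$ and $\Pi(z+t\xi,\Omega)=\{z\}$ for all small $t>0$. □

The next theorem is our main tool. Doubling the variables, as in its proof, is a standard device of nonsmooth calculus. The additional point here is to let the exponent of the penalty decrease to $1$. This gives the sign of $\langle a,b\rangle$ without any regularity of $\mathscr X$.

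**Theorem 2.4.** *Let $\bar z\in\Omega\subset\mathscr X\subset\mathscr Y$, where $\Omega$ and $\mathscr X$ are closed and $\mathscr Y$ is convex. Every $\xi\in M_{\mathscr Y}(\bar z,\Omega)$ can be written as*
$$\xi=a+b,\qquad a\in M_{\mathscr X}(\bar z,\Omega),\quad b\in M_{\mathscr Y}(\bar z,\mathscr X),\quad\langle a,b\rangle\ge0.\tag{2.2}$$
*In particular, $\|a\|^2+\|b\|^2\le\|\xi\|^2$.*

*Proof.* Decompositions of the form (2.2) are preserved by nonnegative scaling. By the norm bound and Proposition 2.3 (ii), they are also preserved under limits of the vector and of the base point. It therefore suffices to decompose $\xi=p-z_0$ at the point $z_0$, where $p\in\mathscr Y$ and $z_0\in\Pi(p,\Omega)$. Replacing $p$ by $(p+z_0)/2\in\mathscr Y$, we may assume that $\Pi(p,\Omega)=\{z_0\}$.

Fix $r\in(1,2)$. We claim that there is $a\in M_{\mathscr X}(z_0,\Omega)$ with
$$\xi-a\in M_{\mathscr Y}(z_0,\mathscr X)\quad\text{and}\quad\|a\|^2\le r\langle\xi,a\rangle.\tag{2.3}$$
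For each integer $k\ge1$, let $(w_k,z_k)$ minimize the coercive function
$$\varphi_k(w,z):=\tfrac12\|w-p\|^2+\tfrac kr\|w-z\|^r$$
over $\mathscr X\times\Omega$. Comparison with $(z_0,z_0)$ gives $\|w_k-p\|\le\|\xi\|$ and $w_k-z_k\to0$. Every cluster point of $(w_k)$ thus lies in $\Pi(p,\Omega)$, so $w_k,z_k\to z_0$.

*Case 1: $w_k=z_k$ for some $k$.* This point lies in $\Pi(p,\Omega)$ and hence equals $z_0$. The inequality $\varphi_k(w,z_0)\ge\varphi_k(z_0,z_0)$ reads
$$\langle\xi,w-z_0\rangle\le\tfrac12\|w-z_0\|^2+\tfrac kr\|w-z_0\|^r\quad\text{for all }w\in\mathscr X.\tag{2.4}$$
For $t\in(0,1)$, take $v_t\in\Pi(z_0+t\xi,\mathscr X)$ and put $\rho_t:=\|v_t-z_0\|$. Since $z_0\in\mathscr X$, we have $\rho_t^2\le2t\langle\xi,v_t-z_0\rangle$. Hence $\rho_t\to0$ as $t\to0^+$, and (2.4) gives
$$\rho_t/t\le\rho_t+2k\rho_t^{r-1}\to0.$$
Thus $(z_0+t\xi-v_t)/t\to\xi$. As $z_0+t\xi\in\mathscr Y$, we obtain $\xi\in M_{\mathscr Y}(z_0,\mathscr X)$. So (2.3) holds with $a=0$.

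*Case 2: $w_k\ne z_k$ for all $k$.* Put
$$\mu_k:=k\|w_k-z_k\|^{r-2},\qquad a_k:=\mu_k(w_k-z_k),\qquad q_k:=\frac{p+\mu_kz_k}{1+\mu_k}\in\mathscr Y.$$
Then $\mu_k\to\infty$ and $q_k\to z_0$. Minimality in the second variable gives $z_k\in\Pi(w_k,\Omega)$. The concavity of $t\mapsto t^{r/2}$ gives, for all $w$,
$$\tfrac kr\big(\|w-z_k\|^r-\|w_k-z_k\|^r\big)\le\tfrac{\mu_k}2\big(\|w-z_k\|^2-\|w_k-z_k\|^2\big).$$
Consequently, $w_k$ minimizes $\|w-p\|^2+\mu_k\|w-z_k\|^2$ over $w\in\mathscr X$. Completing the square, we find $w_k\in\Pi(q_k,\mathscr X)$. Moreover,
$$p-w_k-a_k=(1+\mu_k)(q_k-w_k).\tag{2.5}$$

Since $z_k\in\mathscr X$, we also have $\varphi_k(w_k,z_k)\le\varphi_k(z_k,z_k)$, that is,
$$\tfrac{\mu_k}r\|w_k-z_k\|^2\le\big\langle p-\tfrac12(w_k+z_k),\,w_k-z_k\big\rangle.$$
Multiplying by $r\mu_k$ yields $\|a_k\|^2\le r\langle p-\frac12(w_k+z_k),a_k\rangle$. So $(a_k)$ is bounded. Any cluster point $a$ belongs to $M_{\mathscr X}(z_0,\Omega)$, and it satisfies (2.3) by this inequality and (2.5). The claim is proved.

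The vectors in (2.3) have norm at most $2\|\xi\|$, and both cones are closed. Letting $r\to1^+$ along a subsequence, we obtain (2.3) with $r=1$. This is (2.2) with $b:=\xi-a$. □

When $\Omega=\{0\}$, $\mathscr X$ is a closed convex cone and $\mathscr Y$ is the whole space, (2.2) is Moreau's decomposition.

Following [5], a closed set $\mathscr X$ is *super-regular* at $\bar z\in\mathscr X$ if, for every $\epsilon>0$, there is a neighborhood $W$ of $\bar z$ such that
$$\langle\eta,z'-z\rangle\le\epsilon\|\eta\|\,\|z'-z\|\quad\text{for all }z,z'\in\mathscr X\cap W,\ \eta\in N(z,\mathscr X).\tag{2.6}$$
Convex, prox-regular and amenable sets have this property [5, Section 4]. Taking $z=\bar z$ shows that $N(\bar z,\mathscr X)$ then coincides with the Fréchet normal cone, and so is convex.

We shall also use two classical results.

*Multiplier rule* (see [11, Corollary 6.15]). Let $\varphi,g$ be $C^1$ near $z$, and let $\mathscr X$ be closed. If $z$ locally minimizes $\varphi$ over $\mathscr X\cap\{g\le0\}$, then $-\alpha\nabla\varphi(z)-\beta\nabla g(z)\in N(z,\mathscr X)$ for some $\alpha,\beta\ge0$ with $\alpha+\beta=1$.

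*Viability theorem* ([2, Chapter 4, Theorem 2.4]). Let $\Phi$ be a bounded multifunction on a closed set $G$, with closed graph and nonempty convex values. Suppose that $\min_{v\in\Phi(z)}\langle\xi,v\rangle\le0$ for all $z\in G$ and $\xi\in N^p(z,G)$. Then from each point of $G$ there starts a solution of $\dot z\in\Phi(z)$ on $[0,\infty)$ that remains in $G$. (To match the formulation in [2], extend $\Phi$ to the whole space by $z\mapsto\operatorname{conv}\Phi(\Pi(z,G))$.)

## 3. Aubin property, metric regularity and tracking relative to a set

**Definition 3.1.** Let $S:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, let $\bar z=(\bar x,\bar y)\in\operatorname{gph}S$, and let $\tau>0$.

(i) Let $\operatorname{dom}S\subset\mathscr C$. Then $S$ has the *Aubin property relative to $\mathscr C$* around $\bar z$ with modulus $\tau$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
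$$S(x)\cap V\subset S(x')+\tau\|x-x'\|\mathbb B\quad\text{for all }x,x'\in\mathscr C\cap U.$$

(ii) Let $\operatorname{rge}S\subset\mathscr D$. Then $S$ is *metrically regular relative to $\mathscr D$* around $\bar z$ with modulus $\tau$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$d(x,S^{-1}(y))\le\tau\,d(y,S(x))\quad\text{for all }x\in U,\ y\in\mathscr D\cap V.$$

The infima of these moduli are denoted by $\operatorname{lip}_{\mathscr C}S(\bar z)$ and $\operatorname{reg}_{\mathscr D}S(\bar z)$, with $\inf\emptyset=\infty$.

Given $\mathscr X\subset\mathbb R^n\times\mathbb R^m$ and $F:\mathbb R^n\rightrightarrows\mathbb R^m$, we put
$$\Gamma(x):=\{y\mid(x,y)\in\mathscr X\},\qquad F_{\mathscr X}(x):=F(x)\cap\Gamma(x),\qquad G:=\operatorname{gph}F\cap\mathscr X.$$
For a fixed point $\bar z\in\mathscr X$, we call $F$ *admissible* if $G$ is closed and contains $\bar z$.

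**Remark 3.2.** For $\mathscr X=\mathscr C\times\mathscr D$ and $S=F_{\mathscr X}$, Definition 3.1 gives the two properties in [13, Definition 3.1]. Local closedness of $\mathscr X$ and $G$ is enough in what follows, because intersecting them with a small closed ball around $\bar z$ changes neither the moduli nor the cones.

The usual argument relating the two properties carries over to the relative setting.

**Proposition 3.3.** *In the setting of Definition 3.1 (ii), $\operatorname{reg}_{\mathscr D}S(\bar x,\bar y)=\operatorname{lip}_{\mathscr D}S^{-1}(\bar y,\bar x)$.*

*Proof.* The inequality "$\ge$" holds because $d(y,S(x))\le\|y-y'\|$ whenever $x\in S^{-1}(y')$.

Conversely, let $S^{-1}$ have the Aubin property relative to $\mathscr D$ with modulus $\tau$ on balls of radius $\delta$. Choose $\rho>0$ with $(1+\tau)\rho\le\tau(\delta-\rho)$. Let $x\in\mathbb B(\bar x,\rho)$, $y\in\mathscr D\cap\mathbb B(\bar y,\rho)$ and $y'\in S(x)$. If $\|y'-\bar y\|\le\delta$, then $d(x,S^{-1}(y))\le\tau\|y-y'\|$ by assumption. Otherwise,
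$$d(x,S^{-1}(y))\le\rho+d(\bar x,S^{-1}(y))\le(1+\tau)\rho\le\tau\|y-y'\|.$$
Taking the infimum over $y'$ completes the proof. □

In the next property, the parameter is pushed with velocity $u$, the second variable is steered with speed at most $\tau\|u\|$, and the constraint reacts in a normal direction.

**Definition 3.4.** Let $\mathscr X$ be closed and $F$ admissible. We say that $F$ has the *tracking property in $\mathscr X$* around $\bar z$ with modulus $\tau>0$ if the following holds for some $\delta>0$. For all $z_0\in G\cap\mathbb B(\bar z,\delta)$ and $u\in\mathbb R^n$ with $\|u\|\le\delta$, there is an absolutely continuous arc $z:[0,1]\to G$ with $z(0)=z_0$ and
$$\dot z(t)\in\big(\{u\}\times\tau\|u\|\mathbb B\big)-N(z(t),\mathscr X)\quad\text{for a.e. }t.\tag{3.1}$$
The infimum of such $\tau$ is denoted by $\operatorname{tr}_{\mathscr X}F(\bar z)$.

## 4. Coderivative relative to a coupled set and the stability of set-valued mappings

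**Definition 4.1.** The *$\mathscr X$-coderivative* of an admissible $F$ at $\bar z$ and its norm are
$$D^*_{\mathscr X}F(\bar z)(y^*):=\{x^*\mid(x^*,-y^*)\in M_{\mathscr X}(\bar z,G)\},$$
$$\|D^*_{\mathscr X}F(\bar z)\|:=\sup\{\|x^*\|\mid x^*\in D^*_{\mathscr X}F(\bar z)(y^*),\ y^*\in\mathbb B\}.$$

For convex $\mathscr X$, this is the coderivative of [13, Definition 4.1], by Remark 2.2.

Write $P(x,y):=x$ and $Q(x,y):=y$. We use the conventions $1/0=\infty$ and $1/\infty=0$. For $t\ge0$ and a closed cone $K$, put
$$\sigma(t):=\frac t{\sqrt{1+t^2}},\qquad\sigma(\infty):=1,\qquad\theta(K):=\max\{\|P\xi\|\mid\xi\in K\cap\mathbb B\}.$$
For finite $\tau\ge0$, we have
$$\|P\xi\|\le\tau\|Q\xi\|\iff\|P\xi\|\le\sigma(\tau)\|\xi\|.\tag{4.1}$$
It follows that
$$\theta\big(M_{\mathscr X}(\bar z,G)\big)=\sigma\big(\|D^*_{\mathscr X}F(\bar z)\|\big).\tag{4.2}$$
In particular, the norm is finite if and only if $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$.

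The next lemma restates the criterion for a convex parameter set from [10, Theorem 3] and [13]. We include a short proof.

**Lemma 4.2.** *Let $\mathscr C$ be convex and $\mathscr Y:=\mathscr C\times\mathbb R^m$. If $S$ has closed graph $\Omega\subset\mathscr Y$ and $\bar z\in\Omega$, then*
$$\theta\big(M_{\mathscr Y}(\bar z,\Omega)\big)=\sigma\big(\operatorname{lip}_{\mathscr C}S(\bar z)\big).$$

*Proof.* Let $\operatorname{lip}_{\mathscr C}S(\bar z)<\tau<\infty$. Take $p\in\mathscr Y$ near $\bar z$, $z\in\Pi(p,\Omega)$ and $\xi:=p-z$. For small $t>0$, we have $Pz+tP\xi\in\mathscr C$. Hence there is $v_t$ with $z+(tP\xi,v_t)\in\Omega$ and $\|v_t\|\le\tau t\|P\xi\|$. Insert this point in (2.1), divide by $t$ and let $t\to0^+$. This gives $\|P\xi\|\le\tau\|Q\xi\|$. Passing to limits proves "$\le$".

Now let $\theta(M_{\mathscr Y}(\bar z,\Omega))<\sigma(\tau)$ with $\tau<\infty$. By Proposition 2.3 (ii) and compactness of the unit sphere, $\bar z$ has a neighborhood $W$ such that
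$$\|P\xi\|\le\tau\|Q\xi\|\quad\text{for all }z\in\Omega\cap W,\ \xi\in M_{\mathscr Y}(z,\Omega).\tag{4.3}$$
Given $(x_0,y_0)\in\Omega$, $x'\in\mathscr C$ and $\epsilon>0$, let $z$ minimize
$$\varphi(x,y):=\tau\|x-x'\|+\sqrt{\|y-y_0\|^2+\epsilon^2}$$
over $\Omega$. Then $\varphi(z)\le\tau\|x_0-x'\|+\epsilon$. So $z\in W$ whenever $(x_0,y_0)$, $x'$ and $\epsilon$ are close enough to $\bar z$, $\bar x$ and $0$.

Suppose that $Pz\ne x'$. Then $\varphi$ is $C^2$ near $z$, so $\xi:=-\nabla\varphi(z)\in N^p(z,\Omega)$. Since $P\xi$ is a positive multiple of $x'-Pz$, Proposition 2.3 (iii) gives $\xi\in M_{\mathscr Y}(z,\Omega)$. But $\|P\xi\|=\tau$ and $\|Q\xi\|<1$, contrary to (4.3).

Thus $Pz=x'$ and $d(y_0,S(x'))\le\tau\|x_0-x'\|+\epsilon$. Letting $\epsilon\to0^+$ gives $\operatorname{lip}_{\mathscr C}S(\bar z)\le\tau$, which proves "$\ge$". □

We can now state the main result.

**Theorem 4.3.** *Let $\mathscr C\subset\mathbb R^n$ be convex, let $\mathscr X\subset\mathscr C\times\mathbb R^m$ be closed, and let $F$ be admissible at $\bar z\in\mathscr X$. Put*
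$$\kappa:=\|D^*_{\mathscr X}F(\bar z)\|,\qquad L:=\operatorname{lip}_{\mathscr C}F_{\mathscr X}(\bar z),\qquad\ell:=\operatorname{lip}_{\mathscr C}\Gamma(\bar z).$$
*Then*
$$\sigma(\kappa)^2\le\sigma(L)^2\le\sigma(\kappa)^2+\sigma(\ell)^2.\tag{4.4}$$
*In particular, if $\kappa<1/\ell$, then $F_{\mathscr X}$ has the Aubin property relative to $\mathscr C$ around $\bar z$, and*
$$\kappa\le L\le\sqrt{\frac{\kappa^2+\ell^2+2\kappa^2\ell^2}{1-\kappa^2\ell^2}}.\tag{4.5}$$

*Proof.* Put $\mathscr Y:=\mathscr C\times\mathbb R^m$. By (4.2) and Lemma 4.2,
$$\theta(M_{\mathscr X}(\bar z,G))=\sigma(\kappa),\quad\theta(M_{\mathscr Y}(\bar z,G))=\sigma(L),\quad\theta(M_{\mathscr Y}(\bar z,\mathscr X))=\sigma(\ell).$$
The first inequality in (4.4) follows from $M_{\mathscr X}(\bar z,G)\subset M_{\mathscr Y}(\bar z,G)$.

For the second, decompose $\xi\in M_{\mathscr Y}(\bar z,G)$ as $\xi=a+b$ by Theorem 2.4. The Cauchy–Schwarz inequality and $\|a\|^2+\|b\|^2\le\|\xi\|^2$ give
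$$\|P\xi\|\le\sigma(\kappa)\|a\|+\sigma(\ell)\|b\|\le\sqrt{\sigma(\kappa)^2+\sigma(\ell)^2}\;\|\xi\|.$$
This proves (4.4). If $\kappa<1/\ell$, then $\kappa$ and $\ell$ are finite, and (4.4) gives
$$1-\sigma(L)^2\ge\frac{1-\kappa^2\ell^2}{(1+\kappa^2)(1+\ell^2)}>0.$$
Hence $L<\infty$. Since $1-\sigma(L)^2=1/(1+L^2)$, we obtain (4.5). □

**Corollary 4.4.** *Let $\mathscr C$, $\mathscr X$ and $\bar z$ be as in Theorem 4.3.*

(i) *The equality $\operatorname{lip}_{\mathscr C}F_{\mathscr X}(\bar z)=\|D^*_{\mathscr X}F(\bar z)\|$ holds for every admissible $F$ if and only if $\ell=0$. In that case, $F_{\mathscr X}$ has the Aubin property relative to $\mathscr C$ around $\bar z$ if and only if $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$.*

(ii) *Both conclusions hold for $\mathscr X=\mathscr C\times\mathscr D$, where $\mathscr C$ is closed and convex and $\mathscr D$ is any closed set.*

(iii) *Let $\ell<\infty$, let $F$ be admissible, and put $\mathscr X_\lambda:=\{(x,\lambda y)\mid(x,y)\in\mathscr X\}$. Then $F_{\mathscr X}$ has the Aubin property relative to $\mathscr C$ around $\bar z$ if and only if*
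$$\|D^*_{\mathscr X_\lambda}(\lambda F)(\bar x,\lambda\bar y)\|<\frac1{\lambda\ell}\quad\text{for some }\lambda>0.$$

*Proof.* If $\ell=0$, then (4.4) gives $L=\kappa$. Conversely, $F\equiv\mathbb R^m$ has $\kappa=0$ and $L=\ell$. This proves (i). In (ii), $\Gamma$ is constant on $\mathscr C$, so $\ell=0$.

In (iii), the rescaling multiplies $L$ and $\ell$ by $\lambda$, so the condition is sufficient by Theorem 4.3. If $L<\infty$, the displayed norm is at most $\lambda L$, which is less than $1/(\lambda\ell)$ for small $\lambda$. □

**Remark 4.5.** For convex $\mathscr D$, Corollary 4.4 (ii) and Lemma 4.2 give [13, Theorem 4.4]. The condition $\ell=0$ also holds for sets that are neither convex nor products, such as $\{(x,y)\in\mathbb R^2\mid y\ge-x^2\}$ at the origin.

We next show that the threshold $1/\ell$ cannot be raised for any individual super-regular set.

**Theorem 4.6.** *Let $\mathscr C$, $\mathscr X$ and $\bar z$ be as in Theorem 4.3, and let $\mathscr X$ be super-regular at $\bar z$. If $\ell>0$, then*
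$$\min\big\{\|D^*_{\mathscr X}F(\bar z)\|\ \big|\ F\text{ admissible},\ \operatorname{lip}_{\mathscr C}F_{\mathscr X}(\bar z)=\infty\big\}=\frac1\ell.$$
*Consequently, for such a set, $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$ characterizes the Aubin property of $F_{\mathscr X}$ relative to $\mathscr C$ for all admissible $F$ if and only if $\ell=0$.*

*Proof.* By Theorem 4.3 and Corollary 4.4 (i), it suffices to construct an admissible $F$ with $L=\infty$ and $\kappa\le1/\ell$. If $\ell=\infty$, take $F=\Gamma$.

Let $0<\ell<\infty$. Put $\mathscr Y:=\mathscr C\times\mathbb R^m$, $s:=\sigma(\ell)$ and $c:=\sqrt{1-s^2}=\sigma(1/\ell)$. By Lemma 4.2, there is a unit vector $\nu\in M_{\mathscr Y}(\bar z,\mathscr X)$ with $\|P\nu\|=s$. Define
$$e:=(P\nu/s,0),\qquad h:=(e-s\nu)/c.$$
Then $\langle e,\nu\rangle=s$, $\|h\|=1$ and $\|Ph\|=c$. We shall remove from $\mathscr X$ a sequence of thin caps that are almost orthogonal to $h$.

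*Step 1: location of the caps.* We show that, for each $\epsilon\in(0,1)$, there are a point $w\in\mathscr X$ with $0<\|w-\bar z\|<\epsilon$, a unit vector $\tilde h$ with $\|\tilde h-h\|<\epsilon$, and a neighborhood $W'$ of $w$ with the following properties.

(a) Inequality (2.6) holds on $W'$, and $|\langle\eta,h\rangle|\le2\epsilon\|\eta\|$ for all $z\in\mathscr X\cap W'$ and $\eta\in N(z,\mathscr X)$.

(b) There are $\lambda>0$, $b\in N^p(w,\mathscr X)$, $\tilde u\in\mathbb R^n$ and $\tilde x\in\mathscr C$ with $\lambda\tilde h+b=(\tilde u,0)$ and $\langle\tilde u,\tilde x-Pw\rangle>0$.

Choose $p_k\in\mathscr Y\setminus\mathscr X$ and $z_k\in\Pi(p_k,\mathscr X)$ with $p_k\to\bar z$ and $\nu_k:=(p_k-z_k)/\|p_k-z_k\|\to\nu$. For large $k$, put $u_k:=P\nu_k/\|P\nu_k\|$ and $e_k:=(u_k,0)$. Then $e_k\to e$, and $Pz_k+tu_k\in\mathscr C$ for small $t>0$.

Take $w_{k,t}\in\Pi(z_k+te_k,\mathscr X)$. The vectors $(w_{k,t}-z_k)/t$ have norm at most $2$. For each $k$, fix a sequence of values $t\to0^+$ along which they converge to some $a_k$, and put $b_k:=e_k-a_k$. Since $\nu_k\in N^p(z_k,\mathscr X)$, we have $\langle\nu_k,a_k\rangle\le0$. Therefore
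$$\liminf_{k\to\infty}\langle\nu,b_k\rangle\ge s.$$

Let $\tau>\ell$. For large $k$ and small $t$, the Aubin property of $\Gamma$ gives a point
$$z_k+\frac t{1+\tau^2}(u_k,v)\in\mathscr X\quad\text{with }\|v\|\le\tau.$$
Its distance from $z_k+te_k$ is at most $\sigma(\tau)t$, so $\|b_k\|\le\sigma(\tau)$. Hence $\limsup_k\|b_k\|\le s$. The two estimates imply $b_k\to s\nu$, and thus $a_k\to ch$.

Let $A$ be the open set of nonzero vectors $v$ with $\big\|v/\|v\|-h\big\|<\epsilon$. Let $W\subset\operatorname{int}\mathbb B(\bar z,\epsilon)$ be an open neighborhood of $\bar z$ on which (2.6) holds. Fix $k$ with $z_k\in W$ and $a_k\in A$. Along the chosen sequence of values of $t$, we have $w_{k,t}\to z_k$, and eventually $w_{k,t}-z_k\in A$.

First choose $w':=w_{k,t'}\in W$ with $w'-z_k\in A$. Then choose $t$ so small that $w:=w_{k,t}$ satisfies
$$w\in W\setminus\{\bar z\},\qquad w-z_k\in A,\qquad w'-w\in A,\qquad\langle u_k,Pp_k-Pw\rangle>0.$$
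For $z$ in some neighborhood $W'\subset W$ of $w$, both $z-z_k$ and $w'-z$ lie in $A$. Applying (2.6) with $z'=w'$ and with $z'=z_k$ gives (a). Property (b) holds with
$$\lambda:=\|w-z_k\|,\quad\tilde h:=\frac{w-z_k}\lambda,\quad b:=z_k+te_k-w,\quad\tilde u:=tu_k,\quad\tilde x:=Pp_k.$$

*Step 2: definition of $F$.* Apply Step 1 successively with numbers $\epsilon_j$, obtaining $w_j$, $h_j$ and $W_j'$, and choosing $\epsilon_{j+1}<\|w_j-\bar z\|/2$. Take $0<\rho_j<\|w_j-\bar z\|/12$ so small that $B_j:=\mathbb B(w_j,3\rho_j)\subset W_j'$. Then $\rho_j<\epsilon_j\to0$, and the balls $B_j$ are pairwise disjoint and do not contain $\bar z$. Put
$$g_j^+(z):=\langle h_j,z-w_j\rangle-\|z-w_j\|^2,\qquad g_j^-(z):=\rho_j^2-\langle h_j,z-w_j\rangle.$$
The open set $O_j:=\{g_j^+>0,\ g_j^->0\}$ lies in $\mathbb B(w_j,\rho_j)$ and does not contain $w_j$. Define $F$ by
$$\operatorname{gph}F=G:=\mathscr X\setminus\bigcup_jO_j.$$
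This set is closed and contains $\bar z$ and every $w_j$.

*Step 3: $\kappa\le1/\ell$.* Let $v\in\mathscr X\cap O_j$, $z\in\Pi(v,G)$ and $\omega:=(v-z)/\|v-z\|$. Since $w_j\in G$, we have $\|z-w_j\|\le2\rho_j$. Choose $g\in\{g_j^+,g_j^-\}$ with $g(z)\le0$. Then
$$\|\nabla g(z)-\bar h\|\le5\epsilon_j\quad\text{for some }\bar h\in\{h,-h\}.$$
Because $\mathscr X\cap B_j\cap\{g\le0\}\subset G$, the point $z$ locally minimizes $\|\cdot-v\|$ over $\mathscr X\cap\{g\le0\}$. The multiplier rule gives
$$\eta:=\alpha\omega-\beta\nabla g(z)\in N(z,\mathscr X),\qquad\alpha,\beta\ge0,\quad\alpha+\beta=1.$$
By (a), $\langle\eta,\omega\rangle\le\epsilon_j\|\eta\|$ and $|\langle\eta,\nabla g(z)\rangle|\le7\epsilon_j\|\eta\|$. Taking the scalar product of the last display with $\eta$ gives $\|\eta\|\le7\epsilon_j$. Hence $\|\alpha\omega-\beta\bar h\|\le12\epsilon_j$, and so $|\alpha-\beta|\le12\epsilon_j$. The identity
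$$\omega-\bar h=2(\alpha\omega-\beta\bar h)-(\alpha-\beta)(\omega+\bar h)$$
now yields $\|\omega-\bar h\|\le48\epsilon_j$.

When $v\to\bar z$ in $\mathscr X\setminus G$, the index $j$ tends to infinity. Thus $M_{\mathscr X}(\bar z,G)\subset\mathbb Rh$. By (4.2), $\sigma(\kappa)\le c$, that is, $\kappa\le1/\ell$.

*Step 4: $L=\infty$.* Suppose that $L<\infty$. Fix $j$ so large that $w_j$ is interior to the set $U\times V$ of Definition 3.1 (i), and take the corresponding data in (b). Near $w_j$ we have $g_j^->0$, so $g_j^+\le0$ on $G$ there. Hence $h_j\in N^p(w_j,G)$. Also $b\in N^p(w_j,G)$, and therefore $(\tilde u,0)\in N^p(w_j,G)$.

For small $t>0$, the Aubin property gives $z_t\in G$ with $Pz_t=Pw_j+t(\tilde x-Pw_j)$ and $\|z_t-w_j\|=O(t)$. The proximal normal inequality then gives $t\langle\tilde u,\tilde x-Pw_j\rangle\le O(t^2)$, contrary to (b). □

Thus, for a super-regular set with $\ell>0$, the condition $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$ is strictly weaker than the Aubin property. The next theorem identifies its meaning. Applying the viability theorem to a truncated normal cone is a known method for sweeping processes; see [3]. Here Theorem 2.4 allows us to test only the normals relative to $\mathscr X$.

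**Theorem 4.7.** *Let $\mathscr X$ be closed and super-regular at each of its points near $\bar z$, and let $F$ be admissible. Then $F$ has the tracking property in $\mathscr X$ around $\bar z$ if and only if $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$. Moreover,*
$$\operatorname{tr}_{\mathscr X}F(\bar z)=\|D^*_{\mathscr X}F(\bar z)\|.$$

*Proof.* It suffices to prove the equality. Let $\|D^*_{\mathscr X}F(\bar z)\|<\tau<\infty$. As in (4.3), there is an open ball $W$ centered at $\bar z$, of radius $\rho$, such that $\|Pa\|\le\tau\|Qa\|$ for all $z\in G\cap W$ and $a\in M_{\mathscr X}(z,G)$. We may assume that $\mathscr X$ is super-regular at all its points in $W$.

Given $u\in\mathbb R^n$, put $E:=\{u\}\times\tau\|u\|\mathbb B$ and $R:=\sqrt{1+\tau^2}\,\|u\|$. Define
$$\Phi(z):=\begin{cases}E-\big(N(z,\mathscr X)\cap R\mathbb B\big)&\text{if }z\in G\cap W,\\2R\mathbb B&\text{if }z\in G\setminus W.\end{cases}$$
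This multifunction has closed graph and nonempty convex values contained in $2R\mathbb B$. The condition of the viability theorem is trivial outside $W$.

Let $z\in G\cap W$ and $\xi\in N^p(z,G)$. Theorem 2.4, with $\mathscr Y$ the whole space, gives $\xi=a+b$ with $a\in M_{\mathscr X}(z,G)$, $b\in N(z,\mathscr X)$ and $\langle a,b\rangle\ge0$. Since $\|Pa\|\le\tau\|Qa\|$, there is $\omega\in E$ with $\langle a,\omega\rangle\le0$. Put $\eta:=Rb/\|b\|$, or $\eta:=0$ if $b=0$. Then
$$\langle\xi,\omega-\eta\rangle=\langle a,\omega\rangle-\langle a,\eta\rangle+\langle b,\omega\rangle-R\|b\|\le0.$$
The viability theorem therefore gives arcs in $G$ of speed at most $2R$. Choose $\delta>0$ with $\delta(1+2\sqrt{1+\tau^2})<\rho$. If $\|u\|\le\delta$, the arcs starting in $\mathbb B(\bar z,\delta)$ stay in $W$ on $[0,1]$ and satisfy (3.1). This proves "$\le$".

Conversely, let the tracking property hold with $\tau$ and $\delta$. Fix $\epsilon>0$ and an open neighborhood $W\subset\mathbb B(\bar z,\delta)$ of $\bar z$ on which (2.6) holds and $\mathscr X$ is super-regular. Take $w\in\mathscr X\cap W$ so near $\bar z$ that $\Pi(w,G)\subset W$. Let $z_0\in\Pi(w,G)$ and $a:=w-z_0$. We claim that
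$$\|Pa\|\le\tau\|Qa\|+\epsilon\sqrt{1+\tau^2}\,\|a\|.\tag{4.6}$$

We may assume $Pa\ne0$. Put $u:=\delta Pa/\|Pa\|$, define $E$ and $R$ as above, and take the corresponding arc from $z_0$. For almost every small $t$, write $\dot z(t)=\omega-\eta$ with $\omega\in E$ and $\eta\in N(z(t),\mathscr X)$. Here $\eta$ is a Fréchet normal and both $\pm\dot z(t)$ are tangent to $\mathscr X$, so $\langle\eta,\dot z(t)\rangle=0$. Consequently, $\|\eta\|\le R$ and $\|\dot z(t)\|\le R$. By (2.6),
$$\begin{aligned}\frac d{dt}\,\frac12\|w-z(t)\|^2&=\langle w-z(t),\eta-\omega\rangle\\&\le-\delta\|Pa\|+\tau\delta\|Qa\|+\epsilon R\|a\|+(1+\epsilon)R^2t.\end{aligned}$$
On the other hand, $\|w-z(t)\|\ge\|w-z_0\|$ because $z(t)\in G$. Integrating, dividing by $t$ and letting $t\to0^+$ gives (4.6).

Inequality (4.6) passes to all $a\in M_{\mathscr X}(\bar z,G)$. Letting $\epsilon\to0^+$ gives $\|D^*_{\mathscr X}F(\bar z)\|\le\tau$. □

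We now turn to metric regularity.

**Theorem 4.8.** *Let $\mathscr D\subset\mathbb R^m$ be convex, let $\mathscr X\subset\mathbb R^n\times\mathscr D$ be closed, and let $F$ be admissible. Then (4.4) holds with*
$$\kappa:=\sup\{\|y^*\|\mid D^*_{\mathscr X}F(\bar z)(y^*)\cap\mathbb B\ne\emptyset\},\quad L:=\operatorname{reg}_{\mathscr D}F_{\mathscr X}(\bar z),\quad\ell:=\operatorname{reg}_{\mathscr D}\Gamma(\bar z).$$
*In particular, let $\mathscr X=\mathscr C\times\mathscr D$, where $\mathscr D$ is closed and convex and $\mathscr C$ is any closed set. Then $L=\kappa$, and $F_{\mathscr X}$ is metrically regular relative to $\mathscr D$ around $\bar z$ if and only if $\ker D^*_{\mathscr X}F(\bar z)=\{0\}$.*

*Proof.* The map $(x,y)\mapsto(y,x)$ is an isometry, so it preserves the cones of Definition 2.1. Apply Theorem 4.3 and Corollary 4.4 (ii) to $F^{-1}$ and the image of $\mathscr X$, and use Proposition 3.3. □

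Compared with [13, Theorem 4.6], this requires neither the convexity of $\mathscr C$ nor the inclusion $\mathscr D\subset F(\mathscr C)$. We end the section with three examples.

**Example 4.9 (the upper estimate is attained).** Let $\kappa,\ell\in[0,\infty)$ satisfy $\kappa\ell\le1$, so that $\sigma(\kappa)^2+\sigma(\ell)^2\le1$. Take an orthogonal $3\times3$ matrix whose first row begins with $\sigma(\kappa),\sigma(\ell)$, and let $a,b\in\mathbb R\times\mathbb R^2$ be its first two columns. Put $\mathscr C:=\mathbb R$, $\mathscr X:=b^\perp$ and $\operatorname{gph}F:=\{a,b\}^\perp$. Then
$$M_{\mathscr X}(0,G)=\mathbb Ra,\qquad N(0,\mathscr X)=\mathbb Rb,\qquad N(0,G)=\operatorname{span}\{a,b\}.$$
By (4.2) and Lemma 4.2, these data have the prescribed values of $\kappa$ and $\ell$, and $\sigma(L)^2=\sigma(\kappa)^2+\sigma(\ell)^2$.

**Example 4.10 (the coderivative cannot decide at the threshold).** Let $\mathscr C:=\mathbb R$, $\mathscr X:=\{(x,y)\mid y\ge x\}$ and $\bar z:=0$, so that $\ell=1$. Let $F_1(x):=\{x,|x|\}$. Let $F_2(x):=F_1(x)$ for $x\le0$ and $F_2(x):=\emptyset$ for $x>0$. Projecting the points of $\mathscr X$ onto the two graphs gives
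$$M_{\mathscr X}(0,\operatorname{gph}F_i)=\mathbb R(1,1)\cup\mathbb R_+(-1,1),\qquad i=1,2.$$
The two $\mathscr X$-coderivatives coincide and have norm $1=1/\ell$. Yet $F_1$ has the Aubin property around the origin and $F_2$ does not.

**Example 4.11 (why the projection form is used).** Let $\mathscr D\subset\mathbb R^2$ be the unit circle, $\mathscr X:=\mathbb R\times\mathscr D$, $\bar z:=(0,1,0)$, and
$$\operatorname{gph}F:=\{(t|t|^{1/2},\cos t,\sin t)\mid|t|\le1\}.$$
Every segment in $\mathscr X$ is parallel to $(1,0,0)$. Near $\bar z$, neither of $\pm(1,0,0)$ is a proximal normal to the graph. For $t\ne0$, this is because the tangent has nonzero first coordinate. For $t=0$, it is because $|t|^{3/2}$ is not $O(t^2)$. Hence the cone $N_{\mathscr X}(\bar z,G)$ of Remark 2.2 equals $\{0\}$.

However, $F$ fails the Aubin property, since $d(\bar y,F(x))\sim|x|^{2/3}$. By Corollary 4.4 (ii), the cone $M_{\mathscr X}(\bar z,G)$ detects this failure.

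## 5. Subdifferential relative to a coupled set and the stability of single-valued mappings

Let $\mathscr C$ be closed and convex, and let $f:\mathscr C\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and finite at $\bar x$. We write $\operatorname{lip}_{\mathscr C}f(\bar x)$ for the infimum of its Lipschitz constants on neighborhoods of $\bar x$ in $\mathscr C$. With $\bar z:=(\bar x,f(\bar x))$ and $\mathscr Ef(x):=f(x)+\mathbb R_+$, we put, as in [13],
$$\partial_{\mathscr X}f(\bar x):=D^*_{\mathscr X}\mathscr Ef(\bar z)(1),\qquad\partial^\infty_{\mathscr X}f(\bar x):=D^*_{\mathscr X}\mathscr Ef(\bar z)(0).$$
When $\mathscr X$ is the epigraph of a Lipschitz minorant of $f$, no threshold is needed.

**Theorem 5.1.** *Let $\mathscr C$ and $f$ be as above. Let $g:\mathscr C\to\mathbb R$ be locally Lipschitz with $g\le f$, and let $\mathscr X:=\operatorname{epi}g$. Then $f$ is locally Lipschitz continuous relative to $\mathscr C$ around $\bar x$ if and only if $\partial^\infty_{\mathscr X}f(\bar x)=\{0\}$. In that case,*
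$$\kappa\le\operatorname{lip}_{\mathscr C}f(\bar x)\le\max\{\kappa,\operatorname{lip}_{\mathscr C}g(\bar x)\},$$
*where $\kappa:=\sup\{\|x^*\|\mid x^*\in\partial_{\mathscr X}f(\bar x)\}$ and $\sup\emptyset:=0$.*

*Proof.* Here $G=\operatorname{epi}f$. We first recall why $\operatorname{lip}_{\mathscr C}f(\bar x)=\operatorname{lip}_{\mathscr C}\mathscr Ef(\bar z)$; see also [6]. A Lipschitz constant of $f$ is clearly an Aubin modulus of $\mathscr Ef$. Conversely, an Aubin modulus $\tau$ gives $f(x)\le f(\bar x)+\tau\|x-\bar x\|$ near $\bar x$, so $f$ is continuous at $\bar x$. The Aubin inclusion can then be applied at $(x,f(x))$, which shows that $f$ is $\tau$-Lipschitz near $\bar x$.

Normals to an epigraph have nonpositive last coordinate. Hence $\|D^*_{\mathscr X}\mathscr Ef(\bar z)\|=\kappa<\infty$ if $\partial^\infty_{\mathscr X}f(\bar x)=\{0\}$, and this norm is infinite otherwise. Theorem 4.3 now gives the necessity and the lower bound.

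Suppose that $\partial^\infty_{\mathscr X}f(\bar x)=\{0\}$. Decompose $\xi\in M_{\mathscr C\times\mathbb R}(\bar z,G)$ as $a+b$ by Theorem 2.4. We have $Qa\le0$, $Qb\le0$ and $\ell:=\operatorname{lip}_{\mathscr C}\Gamma(\bar z)\le\operatorname{lip}_{\mathscr C}g(\bar x)$. By (4.1), (4.2) and Lemma 4.2,
$$\|P\xi\|\le\kappa|Qa|+\ell|Qb|\le\max\{\kappa,\ell\}\,|Q\xi|.$$
A second application of Lemma 4.2 gives the sufficiency and the upper bound. □

If $g(\bar x)<f(\bar x)$, then $\mathscr X$ agrees with $\mathscr C\times\mathbb R$ near $\bar z$, and we recover the singular subdifferential criterion of [13, Theorem 5.3].

## 6. Conclusion

Over a convex parameter set in a Euclidean space, the coderivative relative to an arbitrary closed constraint controls the Aubin modulus through the sharp estimate (4.4). The exact formula of [13] holds for all admissible multifunctions precisely when the constraint multifunction has modulus zero. Under the super-regularity assumptions of Theorems 4.6 and 4.7, the threshold $1/\ell$ is exact and the coderivative norm equals the tracking modulus. We have not treated the Aubin property relative to nonconvex parameter sets, nor determined the exact threshold for individual constraints that are not super-regular.
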